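\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\varepsilon_{sad}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Tight Oracle Complexity of One-Point Gradient-Free Methods for Bilinear Saddle-Point Problems on Euclidean Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Complexity of One-Point Methods for Bilinear Problems}
\institute{}
\maketitle

\begin{abstract}
Beznosikov, Novitskii and Gasnikov obtained rates for saddle-point problems with one-point feedback that agree with the rates known for minimization. We determine how far their estimates can be improved on bilinear games. Consider games with coefficients of norm at most one on two $n$-dimensional unit balls, with Gaussian noise of variance $\sigma^2\ge0$ and queries in the balls of radius two. For $n$ above and $\varepsilon$ below an absolute constant, the minimax number of function values needed for expected duality gap $\varepsilon$ is
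$\Theta\big(n\min\{n,\varepsilon^{-1}\}+n^2\sigma^2\varepsilon^{-2}\big)$.
The new lower bound is the first term. It holds for all adaptive randomized methods, even with exact values at arbitrary points, and improves the previous bound $\Omega(n\min\{n,\varepsilon^{-1/2}\})$. At low noise, games are therefore harder than convex quadratic minimization. We also prove the bound $\Omega(n\min\{n,\mu^{-1}\})$ for $\mu$-strongly-convex-strongly-concave problems with small $\mu$ and small constant relative accuracy, and show that matrix games on simplices need $\Omega(n^2)$ values at accuracy $cn^{-3/2}(\ln n)^{-1/2}$. These bounds follow from one inequality for adaptive linear measurements of a complex Gaussian matrix.
\end{abstract}

\section{Introduction}

We study the number of function values needed to solve the problem
\begin{equation}\label{problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y),
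\end{equation}
where $\varphi$ is convex in $x$ and concave in $y$. Under one-point feedback, every call to the oracle returns one number $\varphi(x,y)+\xi$ with a new realization of the noise $\xi$.

Beznosikov, Novitskii and Gasnikov \cite{BNG} analyzed Mirror Descent in this model. In each class they consider, their rate for \eqref{problem} is the rate that was known for minimization. Their estimates have two parts: one is proportional to the variance $\sigma^2$, and the other remains when $\sigma=0$. For example, in the smooth Euclidean case with unit constants, the best choice of parameters in \cite[Theorem 4]{BNG} gives
\[
\mathcal O\big(n\varepsilon^{-2}+n^2\sigma^2\varepsilon^{-3}\big)
\]
calls. This raises two questions. How far can the two parts be reduced? And would the agreement with minimization survive if optimal methods were used for both problems?

We answer both questions for bilinear games on Euclidean balls. Bilinear functions are Lipschitz on bounded sets, smooth, and satisfy the H\"older condition of every order $\beta>2$. So our lower bound applies to all three convex-concave classes of \cite{BNG}.

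\subsection{Related works}

Tables \ref{tab1} and \ref{tab2} collect the closest results.

\textbf{Noisy values.} A lower bound of order $n^2\sigma^2\varepsilon^{-2}$ for convex minimization is well known \cite{Shamir13,DJWW}. Rajaraman and Han \cite{RH} raised it to $\min\{n^{5/2}\varepsilon^{-2},n^2\varepsilon^{-4}\}$ for Lipschitz functions and $\sigma=1$. These bounds come from minimization problems and do not use the interaction between $x$ and $y$.

\textbf{Exact values.} Smooth convex minimization takes $\mathcal O(n\varepsilon^{-1/2})$ values \cite{NS}, and smooth saddle-point problems take $\mathcal O(n\varepsilon^{-1})$ values \cite{SBDG}. The closest work to ours is by Dorn et al.\ \cite{Dorn}. They proved the lower bound $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ for convex quadratics and transferred it to bilinear games. For games this is tight when $\varepsilon\lesssim n^{-2}$, and they leave the remaining range open. Their proof uses a trace identity for a Wishart matrix conditioned on adaptive measurements. Our Lemma \ref{lem:trace} is in the same spirit. Their positive definite instances can be solved by accelerated methods, so a bound of order $n\varepsilon^{-1}$ needs different instances.

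\textbf{Matrix-vector products.} With gradient access, the order $\varepsilon^{-1}$ for bilinear problems is classical \cite{Nem92,OX}. Lower bounds for randomized methods are given in \cite{BHSW,DEM,Shamir26,WF}. The use of a Gaussian matrix with small singular values as a hard instance goes back to \cite{BHSW}. These bounds cannot simply be multiplied by $n$, because a gradient-free method may spread its scalar queries over many directions without computing any product in full. For general linear measurements, \cite{KW} bounds the number of adaptive rounds in matrix recovery.

\subsection{Our contribution}

All results below assume that $n$ is larger than an absolute constant, and that $\varepsilon$ and $\mu$ are smaller than one.

In the convex-concave case we find the minimax complexity of bilinear games on balls, up to constant factors, for every variance of Gaussian noise (Theorem \ref{th:main}). The noise-free part of the estimate of \cite{BNG} can be reduced on this class to $n\min\{n,\varepsilon^{-1}\}$ and no further. This closes the gap left in \cite{Dorn} for blocks of equal dimension. For $\varepsilon\ge1/n$ it also shows that the exact-value rate of \cite{SBDG} is optimal on the whole smooth class (Corollary \ref{cor:smooth}). In the same range of $\varepsilon$, games cost the same as convex quadratic minimization when $\sigma^2\ge\varepsilon/n$, and more when $\sigma^2\ll\varepsilon/n$ (Corollary \ref{cor:min}).

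In the strongly-convex-strongly-concave case we improve the lower bound from $n\min\{n,\mu^{-1/2}\}$ to $n\min\{n,\mu^{-1}\}$ (Theorem \ref{th:strong}). It holds at accuracy $\varepsilon\le10^{-7}\mu$ for the criterion used in \cite{BNG}, which is weaker than the duality gap.

The experiments of \cite{BNG} use matrix games on simplices. We show that at accuracy $cn^{-3/2}(\ln n)^{-1/2}$ no method beats reading the whole matrix by more than a constant factor (Theorem \ref{th:simplex}).

The main tool is Theorem \ref{th:kernel}. It bounds the correlation with the kernel of a Gaussian matrix that adaptive linear measurements can achieve. The proof uses the subharmonicity of $\ln\det(AA^*)$ along complex lines.

\renewcommand{\arraystretch}{1.35}
\begin{table}[H]
\centering\small
\begin{tabular}{lclc}
\textbf{Problem} & \textbf{Noise} & \textbf{Complexity} & \textbf{Reference}\\ \hline
smooth Min, $\varepsilon\ge n^{-2}$ & $\sigma=0$ & $\Theta(n\varepsilon^{-1/2})$ & \cite{NS,Dorn}\\ \hline
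smooth SP & any & $\mathcal O(n\varepsilon^{-2}+n^2\sigma^2\varepsilon^{-3})$ & \cite{BNG}\\
smooth SP & $\sigma=0$ & $\mathcal O(n\varepsilon^{-1})$ & \cite{SBDG}\\ \hline
bilinear SP & $\sigma=0$ & $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ & \cite{Dorn}\\
bilinear SP & any & $\Theta(n\min\{n,\varepsilon^{-1}\}+n^2\sigma^2\varepsilon^{-2})$ & Theorem \ref{th:main}\\ \hline
\end{tabular}
\medskip
\caption{Number of function values for convex minimization (Min) and convex-concave saddle-point problems (SP) on unit balls, with regularity constants of order one.}
\label{tab1}
\end{table}

\begin{table}[H]
\centering\small
\begin{tabular}{llc}
\textbf{Problem} & \textbf{Complexity} & \textbf{Reference}\\ \hline
smooth SP & $\tilde{\mathcal O}(n\mu^{-2})$ & \cite{BNG}\\
smooth SP & $\mathcal O(n\mu^{-1})$ & \cite{SBDG}\\ \hline
quadratic SP & $\Omega(n\min\{n,\mu^{-1/2}\})$ & \cite{Dorn}\\
quadratic SP & $\Omega(n\min\{n,\mu^{-1}\})$ & Theorem \ref{th:strong}\\ \hline
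\end{tabular}
\medskip
\caption{The same for $\mu$-strongly-convex-strongly-concave problems, when $\sigma=0$ and $\varepsilon$ is a small constant multiple of $\mu$.}
\label{tab2}
\end{table}

\section{Preliminaries}

\subsection{Notation}

For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. The standard basis vectors are $\eb_i$, and $A^*$ is the conjugate transpose of $A$. Complex matrices carry the inner product $\tr(M^*A)$ and its norm $\|\cdot\|_F$. A \emph{standard} complex Gaussian variable has density $\pi^{-1}e^{-|\zeta|^2}$. A standard Gaussian element of a complex subspace has independent standard coordinates in an orthonormal basis. We write $\partial_\zeta,\partial_{\bar\zeta}$ for the Wirtinger derivatives, so that $4\partial_\zeta\partial_{\bar\zeta}$ is the Laplacian. The symbols $c,\varepsilon_0,n_0$ denote positive absolute constants.

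\subsection{Settings and assumptions}

Except in Section \ref{s34}, $\mathcal X$ and $\mathcal Y$ are the unit ball of $\R^n$. We put $\mathcal Z=\mathcal X\times\mathcal Y$, $z=(x,y)$ and
\[
\gap(z)=\max_{y'\in\mathcal Y}\varphi(x,y')-\min_{x'\in\mathcal X}\varphi(x',y).
\]

\begin{assumption}[Bilinear game]\label{as:game}
$\varphi(x,y)=y^\top Cx+\la f,x\ra-\la b,y\ra$, where $C,f,b$ are unknown and $\|C\|,\|f\|,\|b\|\le1$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
A call at $(x,y)$ returns $\tilde\varphi(x,y)=\varphi(x,y)+\xi$. Here $\xi\sim\mathcal N(0,\sigma^2)$ is independent of the past, and $\sigma\ge0$ is known.
\end{assumption}

This oracle is a special case of the one in \cite{BNG}, so our lower bounds hold in that model. For balls of radius $R$ with $\|C\|\le L$ and $\|f\|,\|b\|\le LR$, divide both $\varepsilon$ and $\sigma$ by $LR^2$.

A \emph{method} makes $N$ calls and outputs $\hat z=(\hat x,\hat y)\in\mathcal Z$. Its queries and its output are measurable functions of a random seed and of the earlier answers, defined for all sequences of answers. Computation is free. Queries are unrestricted unless we say otherwise.

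\begin{definition}[Minimax complexity]
$N^*(n,\varepsilon,\sigma)$ is the least $N$ for which some method with queries in $2\mathcal Z$ guarantees $\E\,\gap(\hat z)\le\varepsilon$ under Assumptions \ref{as:game} and \ref{as:oracle}.
\end{definition}

Some bound on the queries is needed in this definition, since distant queries make the noise negligible for a bilinear function.

\begin{definition}[Measurement procedure]
A procedure with $N$ measurements of a matrix $A\in\CC^{p\times q}$ chooses $M_1,\dots,M_N\in\CC^{p\times q}$ and observes the numbers $\tr(M_t^*A)$ exactly. Each $M_t$, and the output, may depend measurably on a random seed and on the earlier observations.
\end{definition}

\section{Theoretical results}

We first treat linear measurements, and then derive the bounds for saddle-point problems from them. The proofs are in the Appendix.

\subsection{Adaptive linear measurements}\label{s31}

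Let $q=p+m$ with $p,m\ge1$, and let $A\in\CC^{p\times q}$. Fix $\lambda>0$ and define
\begin{gather*}
\Phi_\lambda(A)=\ln\det(AA^*+\lambda I),\\
\mathcal D_A(M)=\partial_\zeta\Phi_\lambda(A+\zeta M)\big|_{\zeta=0},\qquad
\mathcal L_A(M)=\partial_{\bar\zeta}\partial_\zeta\Phi_\lambda(A+\zeta M)\big|_{\zeta=0}.
\end{gather*}

\begin{lemma}\label{lem:der}
Put $S=(AA^*+\lambda I)^{-1}$ and $P=\lambda(A^*A+\lambda I)^{-1}$. Then
\[
\mathcal D_A(M)=\tr(SMA^*),\qquad \mathcal L_A(M)=\tr(SMPM^*)\ge0 .
\]
The first and second derivatives of $\Phi_\lambda$ are bounded on $\CC^{p\times q}$.
\end{lemma}

As $\lambda\to0$, the matrix $P$ tends to the projector onto $\ker A$. So a procedure that knows a vector close to the kernel can make measurements on which the form $\mathcal L_A$ is large. The next lemma expresses the total of $\mathcal L_A$ over all measurements through one first derivative.

\begin{lemma}\label{lem:trace}
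Let $A$ be standard Gaussian, and let a deterministic procedure choose orthonormal $M_1,\dots,M_N$. Put $\hat A=\sum_{t=1}^N\tr(M_t^*A)M_t$. Then
\[
\E\sum_{t=1}^N\mathcal L_A(M_t)=\E\,\mathcal D_A(\hat A).
\]
\end{lemma}

By subharmonicity, this derivative is at most the growth of $\E\Phi_\lambda$ when the observed part $\hat A$ is multiplied by $\sqrt e$. This is the step that needs complex matrices. The growth is controlled by the following estimate.

\begin{lemma}\label{lem:det}
Let $G\in\CC^{p\times q}$ be standard Gaussian and let $B\in\CC^{p\times q}$ be fixed. Then
\[
\E\ln\det\big((B+G)(B+G)^*\big)-\E\ln\det(GG^*)\le\frac{\|B\|_F^2}{p}+\ln\frac qm .
\]
\end{lemma}

\begin{theorem}\label{th:kernel}
Let $A\in\CC^{p\times q}$ be standard Gaussian with $q=p+m$, $m\ge1$, and let $\Pi$ be the orthogonal projector onto $\ker A$. If a procedure with $N$ measurements outputs a unit vector $u\in\CC^q$, then
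\begin{equation}\label{eq:kernel}
\E\Big[\tr\big((AA^*)^{-1}\big)\,\|\Pi u\|^2\Big]\le e\Big(\frac Np+1\Big)+\ln\frac qm .
\end{equation}
\end{theorem}

For $m\le p$ the trace in \eqref{eq:kernel} is typically of order $q/m$. Thus, when $q/m$ is large, a constant correlation with the kernel costs order $pq/m$ measurements.

\textbf{The hard linear system.} Take an integer $q\ge2\cdot10^5$ and a real $K\ge2\cdot10^5$. Put
\begin{equation}\label{eq:par}
m=\max\{2,\lceil q/K\rceil\},\qquad p=q-m,\qquad\kappa=q/m .
\end{equation}
Then $10^5\le\frac12\min\{q,K\}\le\kappa\le K$ and $p\ge q/2$. Write the standard Gaussian matrix as $A=[A_0\ \ a]$, where $a$ is its last column, and let
\[
\mathcal S=\{v\in\CC^{q-1}:\ A_0v=\kappa^{-1/2}a\}.
\]
Denote by $v^\circ$ the point of $\mathcal S$ with the least norm.

\begin{lemma}\label{lem:good}
With probability at least $0.9$, all of the following hold:
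\[
\|A_0\|\le100\sqrt q,\quad \sigma_{\min}(A_0)\ge\frac{\sqrt q}{100\kappa},\quad
\|v^\circ\|\le10,\quad \max_{i,j}|A_{ij}|\le\Lambda .
\]
Here $\sigma_{\min}$ is the $p$-th singular value and $\Lambda=\sqrt{\ln(100q^2)}$.
\end{lemma}

\begin{theorem}\label{th:system}
Let the parameters be as in \eqref{eq:par}. Suppose that a procedure with $N$ measurements of $A$ outputs $\hat v$ with $\PP(\dist(\hat v,\mathcal S)\le1/30)\ge1/2$. Then
\[
N\ge\frac{p\kappa}{1000}\ge\frac{q\min\{q,K\}}{4000}.
\]
\end{theorem}

\subsection{Convex-concave case}\label{s32}

A value of a bilinear function is one linear measurement of its coefficients. So Theorem \ref{th:system} gives a lower bound for games. We now describe the methods that match it.

The operator $F(z)=(\nabla_x\varphi,-\nabla_y\varphi)$ can be estimated with $4n$ calls:
\begin{equation}\label{eq:g}
g(z)=\frac12\begin{pmatrix}\big(\tilde\varphi(\eb_i,y)-\tilde\varphi(-\eb_i,y)\big)_{i\le n}\\[2pt]
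\big(\tilde\varphi(x,-\eb_i)-\tilde\varphi(x,\eb_i)\big)_{i\le n}\end{pmatrix}.
\end{equation}
This estimate is unbiased and $\E\|g(z)-F(z)\|^2=n\sigma^2$. When $\varepsilon\ge1/n$, we use it in Stochastic Mirror-Prox \cite{JNT}. For smaller $\varepsilon$ we use Algorithm \ref{alg}. It reads a noisy copy of $C$ once and then makes composite steps that are implicit in this copy.

\begin{algorithm}[H]
\caption{Implicit steps with an estimated matrix}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $T$, $\gamma$. Put $z_0=0$.
\State $\hat C_{ij}=\frac14\sum_{s,t=\pm1}st\,\tilde\varphi(s\eb_j,t\eb_i)$ for $i,j\le n$, and
$\hat J=\left(\begin{smallmatrix}0&\hat C^\top\\-\hat C&0\end{smallmatrix}\right)$.
\For{$k=0,\dots,T-1$}
\State Compute $g_k=g(z_k)$. Find $z_{k+1}\in\mathcal Z$ such that, for all $z\in\mathcal Z$,
\State \qquad $\la\gamma g_k+(I+\gamma\hat J)(z_{k+1}-z_k),\,z-z_{k+1}\ra\ge0$.
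\EndFor
\State \textbf{Output:} $\hat z=\frac1T\sum_{k=1}^Tz_k$.
\end{algorithmic}
\end{algorithm}

The inner variational inequality is strongly monotone. It has a unique solution and needs no oracle calls.

\begin{lemma}\label{lem:alg}
Under Assumptions \ref{as:game} and \ref{as:oracle}, Algorithm \ref{alg} with $T=1+\lfloor100n\sigma^2/\varepsilon^2\rfloor$ and $\gamma=3/(\varepsilon T)$ makes $4n^2+4nT$ calls and gives $\E\,\gap(\hat z)\le\varepsilon$.
\end{lemma}

\begin{theorem}\label{th:main}
For all $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $\sigma\ge0$,
\[
N^*(n,\varepsilon,\sigma)=\Theta\Big(n\min\Big\{n,\frac1\varepsilon\Big\}+\frac{n^2\sigma^2}{\varepsilon^2}\Big).
\]
The upper bound uses queries in $\mathcal Z$ only. The lower bound $cn\min\{n,1/\varepsilon\}$ also holds for methods with exact values and unrestricted queries that reach $\gap(\hat z)\le\varepsilon$ with probability $2/3$.
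\end{theorem}

Games from Assumption \ref{as:game} have a $1$-Lipschitz gradient. Together with the $\mathcal O(n/\varepsilon)$ bound of \cite{SBDG} for extragradient with finite differences, this gives our first corollary.

\begin{corollary}\label{cor:smooth}
Let $\sigma=0$, $n\ge n_0$ and $1/n\le\varepsilon\le\varepsilon_0$. For convex-concave functions with a $1$-Lipschitz gradient in a neighbourhood of $\mathcal Z$, the minimax number of values is $\Theta(n/\varepsilon)$.
\end{corollary}

For comparison with minimization, let $N^{\min}(n,\varepsilon,\sigma)$ be the analogue of $N^*$ for minimizing $\frac12x^\top Qx+\la f,x\ra$ over $\mathcal X$, where $0\preceq Q\preceq I$ and $\|f\|\le1$.

\begin{corollary}\label{cor:min}
Let $n\ge n_0$ and $1/n\le\varepsilon\le\varepsilon_0$. If $\sigma^2\ge\varepsilon/n$, then $N^*$ and $N^{\min}$ are both $\Theta(n^2\sigma^2/\varepsilon^2)$. If $\sigma^2\le\varepsilon/n$, then
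\[
N^*\ge c\,\min\Big\{\frac1{\sqrt\varepsilon},\ \frac{\varepsilon}{n\sigma^2}\Big\}\,N^{\min}.
\]
\end{corollary}

\subsection{Strongly-convex-strongly-concave case}\label{s33}

Let $\varphi$ satisfy Assumption \ref{as:game} and let $\mu>0$ be known. Consider
\[
\varphi_\mu(x,y)=\varphi(x,y)+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2,
\]
and let $(x^\star,y^\star)$ be its saddle point on $\mathcal Z$. We use the criterion of Theorems 2, 5 and 6 of \cite{BNG}. It does not exceed the duality gap, so the bound holds for the gap too.

\begin{theorem}\label{th:strong}
Let $n\ge n_0$, $0<\mu\le\varepsilon_0$ and $\sigma\ge0$. Suppose that a method with $N$ calls guarantees
\[
\E\big[\varphi_\mu(\hat x,y^\star)-\varphi_\mu(x^\star,\hat y)\big]\le10^{-7}\mu
\]
for all such $\varphi_\mu$. Then $N\ge cn\min\{n,1/\mu\}$.
\end{theorem}

For $\sigma=0$ and this accuracy the bound is tight: one can run extragradient \cite{SBDG} or read all coefficients. For higher accuracy extragradient has an extra factor $\ln(\mu/\varepsilon)$. We do not prove that this factor is necessary.

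\subsection{Matrix games on simplices}\label{s34}

Now let $\mathcal X=\mathcal Y=\Delta_n$ be the probability simplex, and let $\varphi(x,y)=y^\top Cx$ with $\max_{i,j}|C_{ij}|\le1$.

\begin{theorem}\label{th:simplex}
Let $n\ge n_0$, $0<\varepsilon\le\varepsilon_0/\sqrt{n\ln n}$ and $\sigma\ge0$. If a method with $N$ calls guarantees $\E\,\gap(\hat z)\le\varepsilon$ for all such games, then
\[
N\ge c\,\min\Big\{n^2,\ \frac{\sqrt n}{\varepsilon\sqrt{\ln n}}\Big\}.
\]
In particular, $\Theta(n^2)$ exact values are needed when $\varepsilon\le n^{-3/2}(\ln n)^{-1/2}$.
\end{theorem}

The exponent $3/2$ cannot be reduced. The method of \cite{KOS} uses $\tilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products, hence $\tilde{\mathcal O}(n\varepsilon^{-2/3})$ exact values. For larger $\varepsilon$ this upper bound and Theorem \ref{th:simplex} do not match.

\begin{thebibliography}{99}

\bibitem{BNG} Beznosikov, A., Novitskii, V., Gasnikov, A.: One-point gradient-free methods for smooth and non-smooth saddle-point problems. In: MOTOR 2021. LNCS, vol.\ 12755, pp.\ 144--158 (2021). arXiv:2103.00321

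\bibitem{BHSW} Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: COLT (2020). arXiv:1911.02212

\bibitem{CD} Chen, Z., Dongarra, J.J.: Condition numbers of Gaussian random matrices. SIAM J. Matrix Anal. Appl. \textbf{27}(3), 603--620 (2005)

\bibitem{DS} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol.\ 1, pp.\ 317--366 (2001)

\bibitem{DEM} Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

\bibitem{Dorn} Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)

\bibitem{DJWW} Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory \textbf{61}(5), 2788--2806 (2015)

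\bibitem{Edelman} Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. \textbf{9}(4), 543--560 (1988)

\bibitem{JNT} Juditsky, A., Nemirovski, A., Tauvel, C.: Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems \textbf{1}(1), 17--58 (2011)

\bibitem{KW} Kacham, P., Woodruff, D.P.: Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281 (2023)

\bibitem{KOS} Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv preprint (2026)

\bibitem{Lan} Lan, G.: An optimal method for stochastic composite optimization. Math. Program. \textbf{133}, 365--397 (2012)

\bibitem{Nem92} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity \textbf{8}(2), 153--175 (1992)

\bibitem{NS} Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. \textbf{17}(2), 527--566 (2017)

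\bibitem{OX} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. \textbf{185}, 1--35 (2021)

\bibitem{RH} Rajaraman, N., Han, Y.: The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652 (2026)

\bibitem{SBDG} Sadiev, A., Beznosikov, A., Dvurechensky, P., Gasnikov, A.: Zeroth-order algorithms for smooth saddle-point problems. arXiv:2009.09908 (2020)

\bibitem{Shamir13} Shamir, O.: On the complexity of bandit and derivative-free stochastic convex optimization. In: COLT (2013). arXiv:1209.2388

\bibitem{Shamir26} Shamir, O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)

\bibitem{WF} Wu, W., Fang, C.: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026)

\end{thebibliography}

\appendix

\section{General facts}

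The facts in this section are standard.

\begin{lemma}\label{f:cond}
Let $A$ be standard Gaussian, and let a deterministic procedure choose orthonormal $M_1,\dots,M_N$. Then the observations $\zeta_t=\tr(M_t^*A)$ are independent standard Gaussians. Given $H=(\zeta_1,\dots,\zeta_N)$, the matrix $\tilde A=A-\sum_t\zeta_tM_t$ is a standard Gaussian element of $\{M_1,\dots,M_N\}^\perp$.
\end{lemma}

\begin{proof}
Use induction on $N$. Given the first $N-1$ observations, $M_N$ is a fixed unit element of the remaining subspace. The components of a standard Gaussian along $M_N$ and orthogonal to it are independent and standard. \qed
\end{proof}

\begin{lemma}\label{f:stein}
Let $\zeta$ be a standard complex Gaussian variable.
\begin{enumerate}
\item[(a)] If $h:\CC\to\CC$ is smooth with bounded first derivatives, then $\E[\zeta h(\zeta)]=\E[\partial_{\bar\zeta}h(\zeta)]$.
\item[(b)] If $h:\CC\to\R$ is smooth and Lipschitz with $\partial_{\bar\zeta}\partial_\zeta h\ge0$, then $\E h(\zeta)\ge h(0)$.
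\end{enumerate}
\end{lemma}

Part (a) is integration by parts. Part (b) is the sub-mean-value inequality on circles centered at zero.

Let $\Gamma_k$ be the squared norm of a standard Gaussian vector in $\CC^k$. Then $\E\Gamma_k=k$, and $\E\Gamma_k^{-1}=1/(k-1)$ for $k\ge2$.

\begin{lemma}\label{f:wishart}
Let $G\in\CC^{p\times(p+r)}$ be standard Gaussian, $r\ge0$, and $W=GG^*$.
\begin{enumerate}
\item[(a)] $\det W$ has the law of a product of independent $\Gamma_{r+1},\dots,\Gamma_{p+r}$.
\item[(b)] Each $1/(W^{-1})_{ii}$ has the law of $\Gamma_{r+1}$.
\item[(c)] $\E\|G\|\le3\sqrt{p+r}$. A real standard Gaussian $n\times n$ matrix $G'$ has $\E\|G'\|^2\le5n$.
\item[(d)] $\PP(\lambda_{\min}(W)\le t)\le\big(e^2(p+r)t/(r+1)^2\big)^{r+1}$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The determinant is the product of the squared distances from each row to the span of the preceding rows. The number $1/(W^{-1})_{ii}$ is the squared distance from row $i$ to the span of all other rows. This gives (a) and (b).

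The norm of a real standard Gaussian $k\times l$ matrix has mean at most $\sqrt k+\sqrt l$ \cite{DS}. Its variance is at most $1$ by the Gaussian Poincar\'e inequality. This gives (c), after splitting $G$ into real and imaginary parts.

For (d) we follow \cite{Edelman,CD}. The ordered eigenvalues of $W$ have density
\[
Z_{p,r}^{-1}\prod_i\lambda_i^re^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2,
\qquad Z_{p,r}=\prod_{j=0}^{p-1}j!\,(j+r)!\,.
\]
If the smallest eigenvalue equals $s$, then $(\lambda_i-s)^2\le\lambda_i^2$ for the others. So its density at $s$ is at most
\[
s^r\,\frac{Z_{p-1,r+2}}{Z_{p,r}}=\frac{s^r\,(p+r)!}{(p-1)!\,r!\,(r+1)!}.
\]
The integral over $[0,t]$ is at most $((p+r)t)^{r+1}/((r+1)!)^2$. It remains to use $k!\ge(k/e)^k$. \qed
\end{proof}

\begin{lemma}[see \cite{JNT} and \cite{Lan}]\label{f:rates}
Let the feasible set be convex and compact with diameter $D$, and let the objective have an $L$-Lipschitz gradient. Suppose that unbiased gradient estimates with mean squared error at most $\nu^2$ are available. Then $\mathcal O(T)$ estimates at feasible points suffice for
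\begin{enumerate}
\item[(a)] expected duality gap $\mathcal O(LD^2/T+\nu D/\sqrt T)$ in a convex-concave problem;
\item[(b)] expected error $\mathcal O(LD^2/T^2+\nu D/\sqrt T)$ in convex minimization.
\end{enumerate}
\end{lemma}

\section{Proofs for Section \ref{s31}}

\subsubsection*{Proof of Lemma \ref{lem:der}.}
Along the line $A+\zeta M$ we have $\partial_\zeta(AA^*)=MA^*$, which gives the formula for $\mathcal D_A$. Also $\partial_{\bar\zeta}A^*=M^*$ and $\partial_{\bar\zeta}S=-SAM^*S$. Hence
\[
\mathcal L_A(M)=\tr(SMM^*)-\tr(SAM^*SMA^*)=\tr\big(SM(I-A^*SA)M^*\big).
\]
Since $I-A^*SA=P$, this equals $\|S^{1/2}MP^{1/2}\|_F^2$. All first and second derivatives of $\Phi_\lambda$ are traces of products of the directions with $S$, $SA$, $A^*S$ and $A^*SA$. These four matrices are bounded for fixed $\lambda$. \qed

\subsubsection*{Proof of Lemma \ref{lem:trace}.}
The form $\mathcal L_A$ is Hermitian. So its sum over an orthonormal basis of $\CC^{p\times q}$ does not depend on the basis, and we denote this sum by $\tr\mathcal L_A$. The map $\mathcal D_A$ is complex-linear. Expand $A$ in a fixed basis and apply Lemma \ref{f:stein}(a) to each coordinate. This gives
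\begin{equation}\label{eq:st1}
\E\,\mathcal D_A(A)=\E\tr\mathcal L_A .
\end{equation}
Now condition on $H$, and complete $M_1,\dots,M_N$ to an orthonormal basis $M_1,\dots,M_{pq}$. By Lemma \ref{f:cond}, $A=\hat A+\tilde A$, where $\hat A$ is fixed and $\tilde A$ has independent standard coordinates along $M_i$, $i>N$. Apply Lemma \ref{f:stein}(a) to these coordinates:
\begin{equation}\label{eq:st2}
\E[\mathcal D_A(\tilde A)\mid H]=\sum_{i>N}\E[\mathcal L_A(M_i)\mid H]
=\E\Big[\tr\mathcal L_A-\sum_{t\le N}\mathcal L_A(M_t)\,\Big|\,H\Big].
\end{equation}
Take the expectation of \eqref{eq:st2} and subtract it from \eqref{eq:st1}. All terms are integrable by Lemma \ref{lem:der}. \qed

\subsubsection*{Proof of Lemma \ref{lem:det}.}
The law of $G$ is invariant under unitary maps on both sides. So we may assume that row $i$ of $B$ is $\beta_i\eb_i$ with $\beta_i\ge0$. Let $g_i$ be the rows of $G$. A Gram determinant is the squared norm of the exterior product of the rows:
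\[
\det\big((B+G)(B+G)^*\big)=\Big\|\bigwedge_{i=1}^p(\beta_i\eb_i+g_i)\Big\|^2 .
\]
Expand the product over the sets $I\subseteq\{1,\dots,p\}$ of rows in which $\beta_i\eb_i$ is chosen. For two different sets, some $g_i$ occurs in exactly one of the two terms, so their inner product has mean zero.

If $|I|=j$, the squared norm of the term is $\prod_{i\in I}\beta_i^2$ times the Gram determinant of $G$ with the rows and columns in $I$ deleted. By Lemma \ref{f:wishart}(a), this determinant has mean $(q-j)!/m!$. Maclaurin's inequality now gives
\begin{align*}
\E\det\big((B+G)(B+G)^*\big)&=\sum_{j=0}^p\frac{(q-j)!}{m!}\sum_{|I|=j}\prod_{i\in I}\beta_i^2\\
&\le\sum_{j=0}^p\frac{(q-j)!}{m!}\binom pj\Big(\frac{\|B\|_F^2}{p}\Big)^j
\le\frac{q!}{m!}\exp\Big(\frac{\|B\|_F^2}p\Big).
\end{align*}
In the last step we used $\binom pj(q-j)!\le q!/j!$. By Jensen's inequality, the first expectation in the lemma is at most $\ln(q!/m!)+\|B\|_F^2/p$.

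For the second one, $\E\ln\Gamma_k\ge-\ln\E\Gamma_k^{-1}=\ln(k-1)$. Hence
\[
\E\ln\det(GG^*)\ge\sum_{k=m+1}^q\ln(k-1)=\ln\frac{q!}{m!}-\ln\frac qm .
\]
Subtracting the two bounds proves the lemma. \qed

\subsubsection*{Proof of Theorem \ref{th:kernel}.}
By conditioning on the seed, we may assume that the procedure is deterministic.

\textbf{Step 1 (Measuring the output direction).}
After $u$ is produced, make the $p$ further measurements $\eb_iu^*$, $i\le p$. Orthonormalize all measurements as they are made. If one of them lies in the span of the earlier ones, its value is already known, and we measure some new orthogonal direction instead, if one exists.

We obtain a procedure with exactly $N'=\min\{N+p,pq\}$ orthonormal measurements $M_t$. Their span contains the orthonormal matrices $\eb_iu^*$. The form $\mathcal L_A$ is positive semidefinite, so its trace over a subspace grows with the subspace. Therefore
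\[
\sum_{t\le N'}\mathcal L_A(M_t)\ge\sum_{i\le p}\mathcal L_A(\eb_iu^*)=\tr S\cdot u^*Pu .
\]
Let $H,\hat A,\tilde A$ refer to the new procedure. By Lemma \ref{lem:trace},
\begin{equation}\label{eq:s1}
\E[\tr S\cdot u^*Pu]\le\re\E\,\mathcal D_A(\hat A).
\end{equation}

\textbf{Step 2 (Convexity in the logarithm of the scale).}
Fix $H$ and put
\[
\psi(w)=\E[\Phi_\lambda(w\hat A+\tilde A)\mid H],\qquad w\in\CC .
\]
By Lemma \ref{lem:der} we may differentiate twice under the expectation, and $\partial_{\bar w}\partial_w\psi\ge0$. Multiplication by $e^{i\theta}$ preserves both $\Phi_\lambda$ and the conditional law of $\tilde A$. So $\psi(w)$ depends only on $|w|$.

Put $h(s)=\psi(e^s)$ for real $s$. The formula for the Laplacian of a radial function gives $h''(s)=4e^{2s}(\partial_{\bar w}\partial_w\psi)(e^s)\ge0$. Thus $h$ is convex, and
\begin{equation}\label{eq:s2}
\re\E[\mathcal D_A(\hat A)\mid H]=\tfrac12h'(0)\le h(\tfrac12)-h(0).
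\end{equation}

\textbf{Step 3 (Restoring the measured randomness).}
Let $\zeta_t'$ be new independent standard Gaussians, and put $G=\tilde A+\sum_{t\le N'}\zeta'_tM_t$. By Lemma \ref{f:cond}, $G$ is a standard Gaussian matrix independent of $H$. Apply Lemma \ref{f:stein}(b) to one $\zeta_t'$ at a time. This gives
\[
h(\tfrac12)\le\E[\Phi_\lambda(\sqrt e\,\hat A+G)\mid H].
\]
Also $\E h(0)=\E\Phi_\lambda(A)\ge\E\ln\det(GG^*)$. Combining these with \eqref{eq:s1} and \eqref{eq:s2}, we get
\begin{equation}\label{eq:s3}
\E[\tr S\cdot u^*Pu]\le\E\Phi_\lambda(\sqrt e\,\hat A+G)-\E\ln\det(GG^*).
\end{equation}

\textbf{Step 4 (Removing the regularization).}
Let $\lambda\downarrow0$. Almost surely $S\to(AA^*)^{-1}$ and $P\to\Pi$, so Fatou's lemma applies to the left side of \eqref{eq:s3}. On the right, $\Phi_\lambda(X)$ decreases to $\ln\det(XX^*)$, and it is integrable for $\lambda=1$, so monotone convergence applies. Now use Lemma \ref{lem:det} conditionally on $H$, with $B=\sqrt e\,\hat A$:
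\[
\E\big[\tr\big((AA^*)^{-1}\big)\|\Pi u\|^2\big]\le\frac{e\,\E\|\hat A\|_F^2}{p}+\ln\frac qm .
\]
By Lemma \ref{f:cond}, $\E\|\hat A\|_F^2=N'\le N+p$. \qed

\subsubsection*{Proof of Lemma \ref{lem:good}.}
We apply Lemma \ref{f:wishart} to $A_0$, with $r=m-1$. By (c) and Markov's inequality, the first bound fails with probability at most $0.03$. By (d) with $t=m^2/(10^4q)$, the second fails with probability at most $(e^2/10^4)^m\le0.01$.

The column $a$ is independent of $A_0$, so (b) gives
\[
\E\|v^\circ\|^2=\kappa^{-1}\E\tr\big((A_0A_0^*)^{-1}\big)=\frac mq\cdot\frac p{m-1}\le2 .
\]
Hence the third bound fails with probability at most $0.02$. The fourth fails with probability at most $pq\,e^{-\Lambda^2}\le0.01$. \qed

\subsubsection*{Proof of Theorem \ref{th:system}.}
\textbf{Step 1 (Two typical events).}
Put $d_i=1/((AA^*)^{-1})_{ii}$. Then $\tr((AA^*)^{-1})\ge p^2/\sum_id_i$, and $\E d_i=m+1$ by Lemma \ref{f:wishart}(b). Markov's inequality gives
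\[
\PP\Big(\tr\big((AA^*)^{-1}\big)<\frac\kappa{100}\Big)\le\frac{(m+1)\kappa}{100p}\le0.03 .
\]
The columns of $A$ are exchangeable and $\tr\Pi=m$, so $\E\|\Pi\eb_q\|^2=1/\kappa$. Hence $\PP(\|\Pi\eb_q\|>10\kappa^{-1/2})\le0.01$. So with probability at least $0.46$ we have
\begin{equation}\label{eq:ev}
\dist(\hat v,\mathcal S)\le\frac1{30},\qquad
\tr\big((AA^*)^{-1}\big)\ge\frac\kappa{100},\qquad
\|\Pi\eb_q\|\le\frac{10}{\sqrt\kappa}.
\end{equation}

\textbf{Step 2 (A vector close to the kernel).}
Put $w=(\hat v,-\kappa^{-1/2})$ and $u=w/\|w\|$. On the event \eqref{eq:ev} there is $w'\in\ker A$ with last coordinate $-\kappa^{-1/2}$ and $\|w-w'\|\le1/30$. Since
\[
\kappa^{-1/2}=|\eb_q^*\Pi w'|\le\|\Pi\eb_q\|\,\|w'\|,
\]
we get $\|w'\|\ge1/10$ and $\|w\|\ge1/15$. Therefore $\|w-\Pi w\|\le\|w\|/2$, that is, $\|\Pi u\|^2\ge3/4$. Theorem \ref{th:kernel} now gives
\[
0.46\cdot\frac34\cdot\frac\kappa{100}\le\frac{eN}p+e+\ln\kappa .
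\]
For $\kappa\ge10^5$ we have $e+\ln\kappa\le0.00015\kappa$. Thus $eN/p\ge0.0033\kappa$, and $N\ge p\kappa/1000$. \qed

\section{Proofs for Section \ref{s32}}

\subsubsection*{Proof of Lemma \ref{lem:alg}.}
Define $J$ from $C$ as $\hat J$ is defined from $\hat C$, so that $F(z)=Jz+F(0)$. Put $\ell=\|J-\hat J\|=\|C-\hat C\|$. The entries of $\hat C-C$ are independent $\mathcal N(0,\sigma^2/4)$, so $\E\ell^2\le5n\sigma^2/4$ by Lemma \ref{f:wishart}(c).

Let $d_k=z_{k+1}-z_k$ and $\eta_k=g_k-F(z_k)$. Then
\[
F(z_{k+1})=g_k+\hat Jd_k+(J-\hat J)d_k-\eta_k .
\]
The diameter of $\mathcal Z$ is $\sqrt8$. By the definition of $z_{k+1}$, for every $z\in\mathcal Z$,
\begin{align*}
\gamma\la F(z_{k+1}),z_{k+1}-z\ra
&\le\la d_k,z-z_{k+1}\ra+\gamma(\sqrt8\,\ell+\|\eta_k\|)\|d_k\|+\gamma\la\eta_k,z-z_k\ra\\
&\le\tfrac12\|z_k-z\|^2-\tfrac12\|z_{k+1}-z\|^2\\
&\qquad+\gamma^2(8\ell^2+\|\eta_k\|^2)+\gamma\la\eta_k,z-z_k\ra .
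\end{align*}
By convexity and concavity, $\gap(\hat z)\le\max_z\frac1T\sum_k\la F(z_{k+1}),z_{k+1}-z\ra$. The vectors $\eta_k$ are martingale differences. Hence $\E\la\eta_k,z_k\ra=0$ and $\E\max_z\la\sum_k\eta_k,z\ra\le\sqrt{2Tn\sigma^2}$. Summing over $k$, we obtain
\[
\E\,\gap(\hat z)\le\frac1{\gamma T}+11\gamma n\sigma^2+\sqrt{\frac{2n\sigma^2}T}
\le\Big(\frac13+0.33+0.15\Big)\varepsilon\le\varepsilon .
\]
\qed

\subsubsection*{Proof of Theorem \ref{th:main}.}
\textbf{Step 1 (The hard game).}
Take $q=\lfloor n/2\rfloor+1$ and $K=10^{-8}/\varepsilon$ in \eqref{eq:par}. This is allowed for suitable $n_0$ and $\varepsilon_0$. Pair the first $2(q-1)$ coordinates of $x$ into a vector $x_\CC\in\CC^{q-1}$, and the first $2p$ coordinates of $y$ into $y_\CC\in\CC^p$. Define
\begin{equation}\label{eq:game}
\varphi(x,y)=\frac1{100\sqrt q}\re\Big[y_\CC^*\Big(A_0x_\CC-\frac a{20\sqrt\kappa}\Big)\Big]=y^\top(Cx-b).
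\end{equation}
At any point of $\R^n\times\R^n$ this value is the real part of one measurement of $A$. The noise can be generated from the seed. So a method with $N$ calls yields a procedure with $N$ measurements.

On the event of Lemma \ref{lem:good}, the game has the following properties:
\begin{itemize}
\item $\|C\|\le1$, and all nonzero singular values of $C$ are at least $s_0=10^{-4}/\kappa$;
\item $b=Cx^\circ$, where $x^\circ$ lies in the row space of $C$, $20x^\circ_\CC=v^\circ$ and $\|x^\circ\|\le1/2$.
\end{itemize}
In particular, Assumption \ref{as:game} holds on this event.

\textbf{Step 2 (The first term).}
Since $\varphi(x^\circ,\cdot)=0$, we have $\gap(\hat z)\ge\|C\hat x-b\|$. Under either guarantee in the theorem, $\gap(\hat z)\le3\varepsilon$ with probability at least $2/3$ for each admissible game. In that case
\[
\dist(20\hat x_\CC,\mathcal S)\le\frac{20\|C\hat x-b\|}{s_0}\le6\cdot10^5\kappa\varepsilon\le\frac1{30}.
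\]
The total probability is at least $0.9\cdot\frac23>\frac12$. Theorem \ref{th:system} gives $N\ge cn\min\{n,1/\varepsilon\}$.

\textbf{Step 3 (The second term).}
This is the usual hypercube argument \cite{Shamir13,DJWW}. Let $\sigma>0$, $\alpha=9\varepsilon\le1$, and $\varphi(x,y)=\alpha\la s,x\ra/\sqrt n$ with $s$ uniform on $\{\pm1\}^n$. Since $\|\hat x\|\le1$,
\[
\gap(\hat z)\ge\frac\alpha2\Big\|\hat x+\frac s{\sqrt n}\Big\|^2\ge\frac\alpha{2n}\,\#\{i:\ s_i\hat x_i\ge0\}.
\]
Let $x_t$ be the $x$-part of query $t$. The Kullback--Leibler divergence between the runs for $s$ and for $s$ with sign $i$ flipped is $\frac{2\alpha^2}{n\sigma^2}\E_s\sum_tx_{t,i}^2$. As $\|x_t\|\le2$, its average over $i$ and $s$ is at most $8\alpha^2N/(n^2\sigma^2)$.

Suppose that $N\le n^2\sigma^2/(16\alpha^2)$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. So the event $s_i\hat x_i\ge0$ has average probability at least $1/4$, and $\E\,\gap(\hat z)\ge\alpha/8>\varepsilon$. Hence $N^*\ge cn^2\sigma^2/\varepsilon^2$. The larger of the two lower bounds is at least half of their sum.

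\textbf{Step 4 (The upper bound).}
Lemma \ref{f:rates}(a) with the estimate \eqref{eq:g} gives $\mathcal O(n/\varepsilon+n^2\sigma^2/\varepsilon^2)$ calls. Lemma \ref{lem:alg} gives $\mathcal O(n^2+n^2\sigma^2/\varepsilon^2)$ calls. Both methods query only points of $\mathcal Z$, and we use the cheaper one. \qed

\subsubsection*{Proof of Corollary \ref{cor:min}.}
For a quadratic function, central differences with unit step give an unbiased gradient estimate. It uses $2n$ calls in $2\mathcal X$ and has mean squared error $n\sigma^2/2$. By Lemma \ref{f:rates}(b),
\[
N^{\min}=\mathcal O(n/\sqrt\varepsilon+n^2\sigma^2/\varepsilon^2).
\]
Step 3 above uses linear functions of $x$ only, so $N^{\min}\ge cn^2\sigma^2/\varepsilon^2$. It remains to compare these bounds with $N^*=\Theta(n/\varepsilon+n^2\sigma^2/\varepsilon^2)$. \qed

\section{Proof for Section \ref{s33}}

\subsubsection*{Proof of Theorem \ref{th:strong}.}
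Use the game \eqref{eq:game} with $K=10^{-8}/\mu$, so that $\mu\le10^{-4}s_0$. The quadratic terms are known, so a value of $\varphi_\mu$ still costs one measurement. On the event of Lemma \ref{lem:good}, the stationary point of $\varphi_\mu$ is
\[
x^\star=x^\circ-\mu^2(C^\top C+\mu^2I)^{-1}x^\circ,\qquad
y^\star=-\mu C(C^\top C+\mu^2I)^{-1}x^\circ .
\]
We have $\|x^\star\|\le1/2$ and $\|y^\star\|\le1/4$, so this is the saddle point on $\mathcal Z$. Since $x^\circ$ lies in the row space of $C$, we also have $\|x^\star-x^\circ\|\le(\mu/s_0)^2\le10^{-8}$. By stationarity,
\[
\varphi_\mu(\hat x,y^\star)-\varphi_\mu(x^\star,\hat y)=\frac\mu2\big(\|\hat x-x^\star\|^2+\|\hat y-y^\star\|^2\big).
\]
By Markov's inequality, $\|\hat x-x^\star\|^2\le6\cdot10^{-7}$ with probability at least $2/3$. Then $\|\hat x-x^\circ\|\le10^{-3}$ and $\dist(20\hat x_\CC,\mathcal S)\le1/30$. The total probability is again above $1/2$, and Theorem \ref{th:system} applies. \qed

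\section{Proof for Section \ref{s34}}

\subsubsection*{Proof of Theorem \ref{th:simplex}.}
Take $q=\lfloor n/4\rfloor+1$, $d=2(q-1)$ and $K=10^{-6}/(\varepsilon\Lambda\sqrt q)$ in \eqref{eq:par}. The conditions on $n$ and $\varepsilon$ make $q$ and $K$ large enough. Define linear maps $U:\R^n\to\R^d\cong\CC^{q-1}$ and $V:\R^n\to\R^{2p}\cong\CC^p$ by
\[
(Ux)_j=x_j-x_{d+j},\qquad (Vy)_i=y_i-y_{2p+i}.
\]
Each of them maps $\Delta_n$ onto the unit ball of the real $\ell_1$-norm. Put
\[
\rho(x)=10\sqrt d\,A_0Ux-\kappa^{-1/2}\Big(\sum_jx_j\Big)a,\qquad
\varphi(x,y)=\frac{\re[(Vy)^*\rho(x)]}{11\sqrt d\,\Lambda}=y^\top Cx .
\]
Every value of $\varphi$ costs one measurement of $A$.

Suppose that the event of Lemma \ref{lem:good} holds. Then $|C_{ij}|=|\varphi(\eb_j,\eb_i)|\le1$. The real $\ell_1$-norm of $v^\circ$ is at most $10\sqrt d$, so $\rho$ vanishes at some point of $\Delta_n$. Some real coordinate of $\rho(\hat x)$ has absolute value at least $\|\rho(\hat x)\|/\sqrt d$, because $2p\le d$. Therefore
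\[
\gap(\hat z)\ge\frac{\|\rho(\hat x)\|}{11d\Lambda}.
\]
With probability at least $2/3$ the left side is at most $3\varepsilon$. In that case
\[
\dist(10\sqrt d\,U\hat x,\mathcal S)\le\frac{\|\rho(\hat x)\|}{\sigma_{\min}(A_0)}
\le6600\,\kappa\sqrt q\,\Lambda\varepsilon\le\frac1{30}.
\]
The total probability is above $1/2$, so Theorem \ref{th:system} gives $N\ge q\min\{q,K\}/4000$. This is the stated bound, since $K$ is of order $1/(\varepsilon\sqrt{n\ln n})$. Finally, $n^2$ exact values determine $C$, which gives the matching upper bound in the last claim. \qed

\end{document}
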